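\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tb}{\bar\theta}
\newcommand{\seeproof}[1]{\noindent{\bf Proof:} See Appendix~\ref{#1}.\medskip}

\title{Exact Online Likelihood Ratio Changepoint Tests with a Randomised Threshold Have Constant Average Cost in Regular Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast exact implementations of the likelihood-ratio test for online changepoint detection, such as the FOCuS algorithms, rest on the geometry of a low-dimensional sufficient statistic. Most models have no such statistic, and a direct implementation then costs at least order $t^2$ at time $t$. We show that sufficiency is not needed. Consider an identifiable model with non-singular information and any fixed number of parameters, ranging over a compact box. Suppose its log-likelihood has enough computable derivatives, with light tails and exponential forgetting of the past. The likelihood may be multimodal, the data may be dependent, and the pre-change parameter may be known or unknown. We add an arbitrarily small random offset to the threshold, and give an algorithm that stops at exactly the same time as the full test with that threshold. Its expected cost is a constant per observation, plus a term polynomial in the threshold. The bound is uniform over data from the model with a bounded number of changes, of any sizes and at any times. It covers logarithmically growing thresholds for all time, and a constant threshold $h$ up to time $e^{h^2}$. Examples include multi-parameter exponential families, logistic regression, Gaussian ARMA models and finite hidden Markov models. The result concerns running time only: memory is linear and the constants are large.
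\end{abstract}

\section{Introduction}

A monitoring system has to decide, after each new observation, whether the process generating its data has changed. When the post-change distribution is known this is solved by the recursion of \citet{Page}, at constant cost per observation. When it is unknown, the standard procedure is the generalised likelihood-ratio test, which maximises over the time of the change and the new parameter \citep{Lorden,SV,Lai}. This test can be written down for any parametric model and needs no guess at the size of the change. Its drawback is its cost. At time $t$ it fits the model to $t$ segments, and in general each fit needs at least one pass through its segment.

The usual response has been to use a different test. One can look only within a window \citep{WJ,Lai}, look only at a grid of locations \citep{Moen}, or replace the maximisation by a running estimate \citep{LP,XMX}. These procedures have strong guarantees of their own, but they do not reproduce the likelihood-ratio test.

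For some models the full test is now known to be cheap. The FOCuS algorithm of \citet{Romano} performs it for a Gaussian mean at expected cost $O(\log t)$ at time $t$. \citet{Ward} extend this to one-parameter exponential families, and add a maxima check under which the cost is observed to be constant. They point to two limitations: only one parameter can change, and the data must be independent. Later work has addressed special cases of each. \citet{Pish} treat $d$-parameter exponential families, keeping of order $(\log t)^d$ candidate locations. \citet{Fan} treat a change in the mean of an autoregression with given coefficients, at cost $O(\log t)$. All of these prune candidates using the convex hull of partial sums of a sufficient statistic; see \citet{focuspkg} for a recent account. Logistic regression, Student-$t$ models, mixtures, moving averages and hidden Markov models have no sufficient statistic of fixed dimension.

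In this paper we prove that a constant average cost is attainable for all models that meet four regularity conditions: smoothness on a compact parameter box, light tails, identifiability and forgetting. The cost is averaged over the data and over an arbitrarily small random offset to the threshold, and it has an additive term polynomial in the threshold. The bound holds whether or not there is a change. In particular it covers the delay before a very small change is detected, when the statistic is close to the threshold and the relevant segments are very long. We know of no earlier exact implementation for this class of models whose cost per observation is even polylogarithmic.

There are three main ideas. A fixed number of cumulative sums can certify that a segment looks free of change, and a long certified segment can be fitted at a cost that hardly depends on its length. Next, few locations come close to maximising the likelihood ratio, whatever the dimension, because locally this is a question about the maximum of a one-dimensional random walk. Finally, until the test stops, the likelihood ratio between the true law and a no-change law is bounded by the test itself. So it is enough to analyse the algorithm when there is no change.

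\section{Background}

\subsection{Problem Statement}

We observe $x_1,x_2,\ldots$, with values in any measurable space. Following \citet{Lai}, a model is a family of positive conditional densities $f(x_i\mid x_{1:i-1},\theta)$, and a change is a change in the value of $\theta$ used in these densities. We take $\theta$ to lie in a compact box $\Theta\subset\mathbb{R}^d$. Write $P_\theta$ for the law with no change. Fix $k\ge1$, and let $\mathcal P_k$ be the set of laws under which the parameter changes at most $k$ times, at arbitrary fixed times and to arbitrary values in $\Theta$.

Let $\ell_i(\theta)=\log f(x_i\mid x_{1:i-1},\theta)$. For an interval $B=(s,t]=\{s+1,\ldots,t\}$ put
\[
\ell_B(\theta)=\sum_{i\in B}\ell_i(\theta),\qquad F_B=\max_{\theta\in\Theta}\ell_B(\theta),
\]
and let $\hat\theta_B$ be any maximiser. For $0\le\tau<t$, the log-likelihood ratio for a change at $\tau$ is
\[
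m_{\tau,t}=\begin{cases}
F_{(\tau,t]}-\ell_{(\tau,t]}(\theta_0)&\text{if the pre-change parameter $\theta_0\in\Theta$ is known,}\\
F_{(0,\tau]}+F_{(\tau,t]}-F_{(0,t]}&\text{if it is unknown,}
\end{cases}
\]
where $F_\emptyset=0$. Given thresholds $h_t$, the test stops at
\[
N=\inf\{t:\max_{0\le\tau<t}m_{\tau,t}\ge h_t\}.
\]
We want an online algorithm that stops at $N$. Arithmetic operations, roots and comparisons of real numbers, and accesses to memory, each have unit cost.

\subsection{FOCuS and its maxima check}

The algorithm of \citet{Ward} first removes locations that can never again maximise $m_{\tau,t}$. It then tries to show that the remaining ones are below the threshold without evaluating them, using the fact that fitting several changes gives a larger likelihood than fitting one. The proof of their bound contains the following identity. If $0=\tau_0<\cdots<\tau_r=t$, then
\begin{equation}\label{eq:tele}
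\sum_{j=0}^{r-1}F_{(\tau_j,\tau_{j+1}]}=F^0_t+\sum_{j=0}^{r-1}m_{\tau_j,\tau_{j+1}},
\end{equation}
where $F^0_t$ is $\ell_{(0,t]}(\theta_0)$ in the known case and $F_{(0,t]}$ in the unknown case.

Their pruning step needs an exponential family, but their maxima check does not. We therefore do no permanent pruning and build everything on maxima checks. Splitting a segment will rule out recent changes, and \eqref{eq:tele} will control the law of the data before the alarm.

\section{The Likelihood Ratio Test for Regular Models}\label{sec:models}

\subsection{Assumptions and main result}

Put $q=12(d+9)$ and $\gamma=1/12$. We use $C$ and $c$ for positive constants that depend only on the model and $k$, and that may change from line to line. The $L^p$ norm is written $\|\cdot\|_p$. We call a model \emph{regular} if the following hold.

\begin{itemize}
\item[(A1)] \emph{Smoothness.} Each $\ell_i$ is $q$ times continuously differentiable. The operator norms of its derivatives of orders $1,\ldots,q$ are bounded on $\Theta$ by some $K_i=K_i(x_{1:i})\ge1$. The sequence $K_1,K_2,\ldots$ can be computed at cost $O(1)$ per term. So can the derivatives of orders $0,\ldots,q-1$ of $\ell_1,\ell_2,\ldots$ at any one $\theta$. For any single $i$, any $\theta$ and any $\varepsilon\le1$, these derivatives can be computed from the stored data to within $\varepsilon K_i$ at cost $O(1+\log(1/\varepsilon))$.

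\item[(A2)] \emph{Light tails.} Under every law in $\mathcal P_k$, $\|K_i\|_p\le Cp^C$ for all $i$ and all $p\ge1$.

\item[(A3)] \emph{Identifiability.} Under $P_\theta$ the scores $\nabla\ell_i(\theta)$ are martingale differences. There are $\lambda>0$ and $i_0$ such that, for $i\ge i_0$ and $\theta,\theta'\in\Theta$,
\[
\E_\theta\{\nabla\ell_i(\theta)\nabla\ell_i(\theta)^\top\}=-\E_\theta\nabla^2\ell_i(\theta)\succeq\lambda I,\qquad
\E_\theta\{\ell_i(\theta)-\ell_i(\theta')\}\ge\lambda|\theta-\theta'|^2 .
\]

\item[(A4)] \emph{Forgetting.} Under $P_\theta$ there are independent variables $\zeta_l$ such that $x_{1:i}$ is a function of $(\zeta_l)_{l\le i}$. Let $Y_i$ be $K_i$, an entry of $\nabla\ell_i(\theta)$ or $\nabla^2\ell_i(\theta)$, or $\ell_i(\theta')-\ell_i(\theta)$. Then, for all $i,j,\theta,\theta'$,
\[
\|Y_i-\E_\theta(Y_i\mid\zeta_{i-j},\ldots,\zeta_i)\|_2\le Ce^{-j/C}.
\]
\end{itemize}

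The last sentence of (A1) allows for likelihoods that are computed by a filter. Condition (A2) is about derivatives of the log-likelihood, so the data themselves can be heavy-tailed. No concavity is assumed. Section~\ref{sec:examples} checks the conditions for several classes of model.

We use thresholds of the form
\begin{equation}\label{eq:thr}
h_t=H_t+\xi,\qquad \max\{1,\sqrt{\log t}\}\le H_t\le H_{t+1},\qquad H_{2t}\le2H_t .
\end{equation}
Here $(H_t)$ is a given sequence. The offset $\xi$ is drawn once, independently of the data, from an exponential distribution with mean $\eta\in(0,1]$. We can fix $\eta$ as small as we like. Since $\xi\ge0$, any false alarm guarantee for $(H_t)$ still holds.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and \eqref{eq:thr}, with the pre-change parameter either known or unknown. The procedure in Algorithm~\ref{alg:epoch} has the following properties.
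\begin{itemize}
\item[(i)] On every data stream it stops exactly at $N$, provided no $m_{\tau,t}$ equals $h_t$. For each stream this excludes only countably many values of $\xi$.
\item[(ii)] For every law in $\mathcal P_k$ and every $n$, its expected cost up to time $N\wedge n$ is at most
\[
C_1\,\E(N\wedge n)+C_2H_n^{C_3}.
\]
The expectations are over the data and $\xi$. The constants $C_1$ and $C_3$ depend only on the model and $k$, and $C_2$ depends also on $\eta$.
\end{itemize}
\end{theorem}

\seeproof{app:cost}

Reading the data costs $N\wedge n$, so the first term is optimal up to its constant. The two usual kinds of threshold give the following.

\begin{corollary}\label{cor:main}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] For the constant threshold $h+\xi$, with $h\ge1$, and any $n\le e^{h^2}$, the expected cost up to time $N\wedge n$ is at most $C_1\E(N\wedge n)+C_2h^{C_3}$, uniformly over $\mathcal P_k$.
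\item[(ii)] If \eqref{eq:thr} holds and $H_t=O(\log t)$, this expected cost is $O(n)$, uniformly over $\mathcal P_k$. For each fixed law in $\mathcal P_k$ it is also $O(n)$ for almost every fixed value of $\xi$.
\end{itemize}
\end{corollary}

\seeproof{app:cost}

For a Gaussian mean the average run length is $e^h$ up to a polynomial factor \citep{SV}, which is far shorter than the horizon in (i). Logarithmic thresholds are used to control the probability of ever raising a false alarm \citep{Yu}.

\subsection{Certifying a segment}

Choose $\kappa\ge\sup_{i,\theta}\E_\theta K_i$ and let $\rho=\lambda/(8\kappa)$. Fix a finite set $\mathcal A\subset\Theta$ such that every point of $\Theta$ is within $\min\{\rho/2,\lambda\rho^2/(32\kappa)\}$ of $\mathcal A$. Write $K_B=\sum_{i\in B}K_i$. For $y\ge1$, call an interval $B$ \emph{$y$-regular at} $\tb\in\Theta$ if
\begin{equation}\label{eq:reg}
\begin{gathered}
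K_B\le\kappa|B|+y\sqrt{|B|},\qquad |\nabla\ell_B(\tb)|\le y\sqrt{|B|},\qquad
\nabla^2\ell_B(\tb)\preceq\big(y\sqrt{|B|}-\lambda|B|\big)I,\\
\ell_B(\vartheta)-\ell_B(\tb)\le y\sqrt{|B|}-\lambda|B||\vartheta-\tb|^2\quad\text{for all }\vartheta\in\mathcal A .
\end{gathered}
\end{equation}
These conditions can be checked in $O(1)$ operations from cumulative sums. They control the likelihood on the whole of $\Theta$.

\begin{proposition}\label{prop:reg}
Let $B$ be $y$-regular at $\tb$.
\begin{itemize}
\item[(a)] For all $\theta\in\Theta$ we have $\ell_B(\theta)-\ell_B(\tb)\le Cy^2-\lambda|B||\theta-\tb|^2/8$. Hence any $\theta$ with $\ell_B(\theta)\ge\ell_B(\tb)-1$, and in particular $\hat\theta_B$, is within $Cy/\sqrt{|B|}$ of $\tb$.
\item[(b)] If $|B|\ge Cy^2$, then $K_B\le2\kappa|B|$, and $\nabla^2\ell_B(\theta)\preceq-\frac12\lambda|B|I$ for all $\theta\in\Theta$ with $|\theta-\tb|\le\rho$.
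\item[(c)] For any $\theta\in\Theta$, $B$ is $y(1+C\sqrt{|B|}\,|\theta-\tb|)$-regular at $\theta$.
\end{itemize}
\end{proposition}

\seeproof{app:reg}

The algorithm works in \emph{epochs} $(T,2T]$, for $T=1,2,4,\ldots$. Within an epoch we set
\[
H=H_T,\qquad v=H^b,\qquad u=v^3,\qquad L_0=\text{the least power of two that is at least }u^{1000}.
\]
The constant $b\ge2$ is fixed in Proposition~\ref{prop:typ}. We have not tried to optimise any exponent. The epoch is \emph{long} if $H\ge H_0$ and $T\ge L_0^{20}$, where $H_0\ge\max\{3,1/\eta\}$ is a large enough constant. Statements about an epoch assume that it is long unless we say otherwise. Since $\log T\le H^2$, this lets us absorb constants, and factors of $\log T$, into a factor $u$.

Each epoch has a \emph{centre} $\tb$, which equals $\theta_0$ when that is known. We store the cumulative sums, from time 1, of $K_i$, of $\ell_i$ on $\mathcal A$, and of the derivatives of $\ell_i$ at $\tb$ of orders $0,\ldots,q-1$. A \emph{dyadic block} is an interval $(j2^l,(j+1)2^l]$. We say that the data are \emph{certified up to $t$} if every dyadic block in $(0,t]$ is $(u/7)$-regular at $\tb$.

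Any interval $B$ is a disjoint union of dyadic blocks, with at most two of each length. The square roots of their lengths sum to less than $7\sqrt{|B|}$. Adding the inequalities \eqref{eq:reg} shows that, for certified data, \emph{every} interval in $(0,t]$ is $u$-regular at $\tb$. There are fewer than $4T$ blocks to check in an epoch.

\subsection{Fitting a segment}

On a long certified segment the maximiser is close to $\tb$, so the stored derivatives act as approximate sufficient statistics. Polynomial summaries of a log-likelihood have been used for large-sample Bayesian inference by \citet{BDH} and \citet{HAB}.

\begin{proposition}\label{prop:fit}
Given $B$ and $\varepsilon\le1$, we can compute $F_B$ to within $\varepsilon$, and find a point of $\Theta$ at which $\ell_B\ge F_B-\varepsilon$,
\begin{itemize}
\item[(a)] at cost at most $CK_B^2\varepsilon^{-\gamma}$, for any data and in any epoch;
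\item[(b)] at cost at most $Cu\varepsilon^{-\gamma}$, if the data are certified up to the end of $B$ and $|B|\ge u^8$.
\end{itemize}
\end{proposition}

\seeproof{app:fit}

We use (b) whenever it applies. Let \textsc{Compare}$(\tau,t)$ be the routine that computes $m_{\tau,t}$ to within $1,\frac12,\frac14,\ldots$ until the sign of $m_{\tau,t}-h_t$ is certain. Its cost is of the order of the cost of the fits at accuracy
\[
g_{\tau,t}=\min\{1,|m_{\tau,t}-h_t|\}.
\]
Because $\gamma<1$, this cost is integrable over $\xi$. Refining an approximation until a comparison with a random level is decided is the principle of the series method in exact simulation \citep{Devroye}.

\section{Unknown Pre-change Parameter}\label{sec:unknown}

When $\theta_0$ is unknown, the centre for the epoch $(T,2T]$ is any $\tb$ with
\begin{equation}\label{eq:centre}
\ell_{(0,T]}(\tb)\ge F_{(0,T]}-1 .
\end{equation}
We find it at the end of the previous epoch, using Proposition~\ref{prop:fit}. Rebuilding the cumulative sums at the new centre costs $O(T)$.

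To treat the two cases together, define the \emph{depth} $D(\tau,t)$ of a location to be $t-\tau$ in the known case and $\min\{\tau,t-\tau\}$ in the unknown case. A location of depth less than $L_0$ is either \emph{recent}, meaning $t-\tau<L_0$, or \emph{early}, meaning $\tau<L_0$. Early locations need separate treatment only in the unknown case, and there their statistics barely move during an epoch.

\begin{proposition}\label{prop:early}
In the unknown case, suppose the data are certified up to $t\in[T,2T]$ and $\tau<L_0$. Then $|m_{\tau,t}-m_{\tau,T}|\le T^{-1/4}$.
\end{proposition}

\seeproof{app:bounds}

So at time $T$ we compute an estimate $\hat m$ of $m_{\tau,T}$ to within $T^{-1/4}$, for each early $\tau$. If $\hat m+2T^{-1/4}<h_T$, then $\tau$ can be ignored for as long as the data remain certified in this epoch. Otherwise we call $\tau$ \emph{active}.

\section{Adaptive Maxima Checking}\label{sec:check}

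\subsection{Recent changes}

Recent locations involve short segments, on which an expansion about $\tb$ is of no use. Instead we split the segment, as in \citet{Ward}, and bound each piece by Proposition~\ref{prop:reg}(a). Call a dyadic block \emph{flagged} if it has length at most $L_0$ and is not $H^{1/4}$-regular at $\tb$.

\begin{proposition}\label{prop:recent}
Suppose the data are certified up to $t\in(T,2T]$ and no flagged block ends in $(t-L_0,t]$. Then $m_{\tau,t}<h_t$ for every recent $\tau$.
\end{proposition}

\seeproof{app:bounds}

\subsection{Older changes}

For deeper locations the statistic varies slowly in both $\tau$ and $t$.

\begin{proposition}\label{prop:holder}
Suppose the data are certified up to $\max\{t,t'\}$, and that $(\tau,t)$ and $(\tau',t')$ both have depth at least $L/2$, where $L\ge L_0$. If $|\tau-\tau'|\le w$ and $|t-t'|\le w$, with $w\le L$, then
\[
|m_{\tau,t}-m_{\tau',t'}|\le u^4\sqrt{w/L}.
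\]
\end{proposition}

\seeproof{app:bounds}

For each \emph{scale} $L=L_0,2L_0,\ldots,2T$ define
\[
S_L(t)=\{\tau:L/2\le D(\tau,t)\le2L\},\qquad M_L(t)=\max\Big\{2,\max_{\tau\in S_L(t)}m_{\tau,t}\Big\}.
\]
The set $S_L(t)$ is a union of at most two intervals, each of length at most $2L$. Algorithm~\ref{alg:short} searches it from coarse to fine. Searches of this type for the maximum of a random walk or Brownian motion are studied by \citet{Odlyzko} and \citet{GVM}.

\begin{algorithm}[ht]
\caption{\textsc{Shortlist}$(L,t)$.}\label{alg:short}
\begin{algorithmic}[1]
\Require Data certified up to $t$, and a scale $L$.
\State Let the cells be the non-empty intersections of $S_L(t)$ with dyadic blocks of length $L$.
\For{$w=L,L/2,\ldots,1$}
\State Pick one $\tau$ in each cell, and compute an estimate of $m_{\tau,t}$ to within $L^{-1/2}$.
\State Let $\mu$ be the maximum of 2 and these estimates.
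\State Discard each cell whose estimate is below $\mu-3u^4\sqrt{w/L}$.
\State If $w>1$, split the remaining cells by dyadic blocks of length $w/2$.
\EndFor
\Ensure The remaining locations, and the final value of $\mu$.
\end{algorithmic}
\end{algorithm}

Write $\delta=u^4\sqrt{w/L}$. At every stage $\mu\le M_L(t)+\delta$. If some $\tau$ attains $M_L(t)$, then by Proposition~\ref{prop:holder} its cell has estimate at least $M_L(t)-2\delta$, so the cell is never discarded. If no $\tau$ attains it, then $M_L(t)=2\le\mu$. In both cases $\mu\ge M_L(t)-2\delta$. It follows that the output contains every $\tau\in S_L(t)$ that attains $M_L(t)$, that the final $\mu$ is within $L^{-1/2}$ of $M_L(t)$, and that the point picked in any cell that survives stage $w$ lies in
\begin{equation}\label{eq:Aw}
A_w=\{\tau\in S_L(t):m_{\tau,t}\ge M_L(t)-6u^4\sqrt{w/L}\}.
\end{equation}

We do not run this search at every time. As in kinetic data structures \citep{BGH}, we compute a bound and do no more work until it expires. Put
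\[
w_L=\lfloor L^{1/3}\rfloor,\qquad \delta_L=u^4L^{-1/3}.
\]
We run \textsc{Shortlist}$(L,t_0)$ at the \emph{check times} $t_0=T,T+w_L,T+2w_L,\ldots$. The scale is \emph{active} on $(t_0,t_0+w_L]$ if $\mu+2\delta_L\ge h_{t_0}$. Suppose it is inactive, that $t$ is in this range, and that $L\le D(\tau,t)<2L$. Then $\tau\in S_L(t_0)$, and if the data are certified up to $t$, Proposition~\ref{prop:holder} gives
\begin{equation}\label{eq:sleep}
m_{\tau,t}\le M_L(t_0)+\delta_L\le\mu+2\delta_L<h_{t_0}\le h_t .
\end{equation}

Algorithm~\ref{alg:epoch} puts the pieces together. By \emph{direct mode} we mean running \textsc{Compare}$(\tau,t)$ for every $\tau<t$ at each time $t$. Time $t=1$ is handled in direct mode.

\begin{algorithm}[ht]
\caption{The test over the epoch $(T,2T]$. It stops as soon as \textsc{Compare} finds $m_{\tau,t}>h_t$.}\label{alg:epoch}
\begin{algorithmic}[1]
\Require The data $x_{1:T}$ and the centre $\tb$.
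\State If the epoch is not long, or as soon as certification fails, finish the epoch in direct mode.
\State Build the cumulative sums up to $T$. Certify and flag the dyadic blocks in $(0,T]$.
\State In the unknown case, find the active early locations.
\For{$t=T+1,\ldots,2T$}
\State For each scale with check time $t-1$, run \textsc{Shortlist}$(L,t-1)$ and decide if it is active.
\State Read $x_t$ and update the sums. Certify and flag the dyadic blocks that end at $t$.
\State If a flagged block ends in $(t-L_0,t]$, run \textsc{Compare}$(\tau,t)$ for each recent $\tau$.
\State Run \textsc{Compare}$(\tau,t)$ for each active early $\tau$.
\State For each active scale, run \textsc{Compare}$(\tau,t)$ for each $\tau$ output by \textsc{Shortlist}$(L,t)$.
\EndFor
\Ensure The centre for the next epoch.
\end{algorithmic}
\end{algorithm}

We keep a list of the active scales, and for each time a list of the scales due to be checked. Thus no step loops over all scales. Maintaining the sums, certificates and flags costs at most $CT$ in the epoch, and we call this the \emph{bookkeeping} cost.

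\section{Computational Cost}\label{sec:cost}

We now describe the data on which the algorithm is fast. Let $\beta>0$ be a constant. For $t\le2T$, say that $x_{1:t}$ is \emph{typical for $\theta$} if the following hold, where $G_\tau=\nabla\ell_{(0,\tau]}(\theta)$.
\begin{itemize}
\item[(T1)] Every interval in $(0,t]$ is $v$-regular at $\theta$.
\item[(T2)] At most $v(1+Te^{-H^\beta})$ dyadic blocks in $(0,t]$ fail to be $\frac12H^{1/4}$-regular at $\theta$.
\item[(T3)] For every interval $I\subset[0,t]$, unit vector $e$ and $r\ge v$, the set
\[
\{\tau\in I:e\cdot G_\tau\ge\max_{s\in I}e\cdot G_s-r\}
\]
can be covered by at most $v$ intervals of length $r^2$.
\end{itemize}
If $x_{1:t}$ is typical for $\theta$, so is each of its prefixes. We call $x_{1:t}$ \emph{typical} if it is typical for $\theta_0$ in the known case, or for some $\theta\in\Theta$ in the unknown case.

Let $\sigma$ be the smaller of $2T$ and the first $t$ with $\max_\tau m_{\tau,t}\ge2H^4$. The next result says that the data are typical up to $\sigma$, even if changes have occurred.

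\begin{proposition}\label{prop:typ}
The constants $\beta$, $b$ and $H_0$ can be chosen so that, under every law in $\mathcal P_k$, the data $x_{1:\sigma}$ are typical with probability at least $1-2e^{-H^3}$.
\end{proposition}

\noindent{\bf Proof:} See Appendices~\ref{app:null} and \ref{app:alt}.\medskip

\begin{proposition}\label{prop:few}
Suppose $x_{1:t}$ is typical. For every scale $L$ and $1\le w\le L$, the set $A_w$ in \eqref{eq:Aw} can be covered by at most $u^{27}L^{1/4}$ intervals of length $w$. Hence, on certified data, \textsc{Shortlist}$(L,t)$ costs at most $u^{29}L^{7/24}$.
\end{proposition}

\seeproof{app:few}

The power of $L$ here does not depend on $d$. Up to powers of $u$, scale $L$ is checked or active at a fraction $L^{-1/3}$ of times, so it costs $L^{7/24-1/3}=L^{-1/24}$ per observation. This is summable over the scales, which is why no factor of $\log t$ appears.

\begin{proposition}\label{prop:epoch}
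For any epoch, long or not, let $W_T$ be its cost other than bookkeeping, with $W_T=0$ if $N\le T$. Under every law $P\in\mathcal P_k$,
\[
\E W_T\le TH^{-4}P(N>T)+C_\eta H^C,
\]
where $C_\eta$ depends only on the model, $k$ and $\eta$.
\end{proposition}

\seeproof{app:cost}

\section{Examples}\label{sec:examples}

\begin{proposition}\label{prop:ex}
Each of the following models satisfies (A1), (A2) and (A4). It also satisfies (A3) if, on $\Theta$, the Kullback--Leibler rate between distinct parameters is positive and the Fisher information rate is non-singular.
\begin{itemize}
\item[(i)] Independent observations from a density $f(x\mid\theta)$ whose logarithm has $q$ continuous derivatives in $\theta$, bounded by some $K(x)\ge1$ with $\|K\|_p\le Cp^C$ under every $P_\theta$. The log-density, its derivatives and $K$ are assumed computable at constant cost.
\item[(ii)] Gaussian ARMA models, with centred pre-sample values and residuals set to zero, that are causal and invertible with positive variance throughout $\Theta$. The mean, the variance and all coefficients may change.
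\item[(iii)] Hidden Markov models with finitely many states and symbols and a fixed positive initial law, whose transition and emission probabilities are positive and smooth on $\Theta$, with derivatives computable at constant cost.
\end{itemize}
\end{proposition}

\seeproof{app:ex}

Subject to identifiability, case (i) includes exponential families on a box in the interior of the natural parameter space, Student-$t$ and Cauchy location-scale models, and Gaussian mixtures with positive weights and variances. It also includes logistic regression with independent sub-Gaussian covariates from a fixed distribution, since the covariate density cancels from $m_{\tau,t}$.

\section{Discussion}

We have shown that, with a randomised threshold, the constant average cost that \citet{Ward} observed for one-parameter exponential families can be proved, for a different algorithm, in every model that satisfies (A1)--(A4). By Proposition~\ref{prop:epoch}, when the threshold is large and the run is long, nearly all of the cost is bookkeeping: evaluating the likelihood and its derivatives at a fixed number of points.

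The result has several limits. The algorithm decides whether the statistic has crossed the threshold, and does not report its value at each time. Its cost is amortised, and it stores all the data, whereas the FOCuS algorithms use polylogarithmic memory and need no compact parameter space. It uses the model constants in (A1)--(A4). The constant $C_1$ grows at least exponentially with $d$ and the exponent $C_3$ is very large, so we make no claim that the algorithm as stated is competitive in practice. Our change model switches the conditional density, and does not include changes that induce a transient, such as the level shift of \citet{Fan}.

The offset $\xi$ is used only to bound the chance that a statistic lies very close to the threshold. It would be interesting to know for which continuous models it can be dropped for every threshold.

\begin{thebibliography}{99}\small
\bibitem[Bardenet et~al.(2017)]{BDH} Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. \emph{J. Mach. Learn. Res.} 18(47).
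\bibitem[Basch et~al.(1999)]{BGH} Basch, J., Guibas, L. J. and Hershberger, J. (1999). Data structures for mobile data. \emph{J. Algorithms} 31, 1--28.
\bibitem[Birkhoff(1957)]{Birkhoff} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.
\bibitem[Devroye(1986)]{Devroye} Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\bibitem[Fan et~al.(2026)]{Fan} Fan, Y., Fearnhead, P., Eckley, I. A. and Romano, G. (2026). An efficient likelihood ratio test for online changepoint detection in the presence of autocorrelation. arXiv:2607.16106.
\bibitem[Grill et~al.(2018)]{GVM} Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. \emph{Adv. Neural Inf. Process. Syst.} 31.
\bibitem[Huggins et~al.(2017)]{HAB} Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{Adv. Neural Inf. Process. Syst.} 30.
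\bibitem[Lai(1998)]{Lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\bibitem[Lorden(1971)]{Lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.
\bibitem[Lorden and Pollak(2005)]{LP} Lorden, G. and Pollak, M. (2005). Nonanticipating estimation applied to sequential analysis and changepoint detection. \emph{Ann. Statist.} 33, 1422--1454.
\bibitem[Moen(2025)]{Moen} Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\bibitem[Odlyzko(1995)]{Odlyzko} Odlyzko, A. M. (1995). Search for the maximum of a random walk. \emph{Random Structures Algorithms} 6, 275--295.
\bibitem[Page(1954)]{Page} Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
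\bibitem[Pishchagina et~al.(2023)]{Pish} Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2023). Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.
\bibitem[Romano et~al.(2023)]{Romano} Romano, G., Eckley, I. A., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. \emph{J. Mach. Learn. Res.} 24(81).
\bibitem[Romano et~al.(2026)]{focuspkg} Romano, G., Ward, K., Fan, Y., Rigaill, G., Runge, V., Eckley, I. A. and Fearnhead, P. (2026). focus and focus-cpt: fast online changepoint detection in R and Python. arXiv:2607.19961.
\bibitem[Siegmund and Venkatraman(1995)]{SV} Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.} 23, 255--271.
\bibitem[Tarski(1951)]{Tarski} Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.
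\bibitem[Ward et~al.(2023)]{Ward} Ward, K., Romano, G., Eckley, I. and Fearnhead, P. (2023). A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models. arXiv:2302.04743.
\bibitem[Willsky and Jones(1976)]{WJ} Willsky, A. S. and Jones, H. L. (1976). A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. \emph{IEEE Trans. Automat. Control} 21, 108--112.
\bibitem[Wu(2005)]{Wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem[Xie et~al.(2023)]{XMX} Xie, L., Moustakides, G. V. and Xie, Y. (2023). Window-limited CUSUM for sequential change detection. \emph{IEEE Trans. Inform. Theory} 69.
\bibitem[Yu et~al.(2023)]{Yu} Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. (2023). A note on online change point detection. \emph{Sequential Anal.} 42.
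\end{thebibliography}

\appendix
\section{Proofs}

We often use the fact that a $y$-regular interval has $K_B\le Cy|B|$.

\subsection{Regular intervals}\label{app:reg}

We prove Proposition~\ref{prop:reg}. Let $\varepsilon_0=\min\{\kappa,\lambda/4,\lambda\rho^2/16\}$. If $y>\varepsilon_0\sqrt{|B|}$, then $|B|$ and $K_B$ are both at most $Cy^2$. Part (a) follows because $\ell_B$ is $K_B$-Lipschitz and $\Theta$ is bounded.

Otherwise $y\sqrt{|B|}\le\varepsilon_0|B|$, so $K_B\le2\kappa|B|$. The bound on the third derivative gives, for $|\theta-\tb|\le\rho$,
\[
\nabla^2\ell_B(\theta)\preceq(\lambda/4-\lambda+2\kappa\rho)|B|I=-\tfrac12\lambda|B|I .
\]
This proves (b). Put $r=|\theta-\tb|$. If $r\le\rho$, Taylor's theorem gives
\[
\ell_B(\theta)-\ell_B(\tb)\le y\sqrt{|B|}\,r-\lambda|B|r^2/4\le2y^2/\lambda-\lambda|B|r^2/8 .
\]
If $r>\rho$, let $\vartheta$ be the point of $\mathcal A$ nearest to $\theta$. Then $|\vartheta-\tb|\ge r/2$, and
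\[
\ell_B(\theta)-\ell_B(\tb)\le2\kappa|B||\theta-\vartheta|+\varepsilon_0|B|-\lambda|B|r^2/4\le-\lambda|B|r^2/8 .
\]
This proves (a). For (c), replacing $\tb$ by $\theta$ changes each side of each inequality in \eqref{eq:reg} by at most $C(K_B+|B|)r\le Cy|B|r$. \hfill$\square$

\subsection{Cost of a fit}\label{app:fit}

We prove Proposition~\ref{prop:fit}. By the theorem of \citet{Tarski}, a first-order statement about real numbers is equivalent to a Boolean combination of polynomial inequalities in its free variables. Consider the statement that a polynomial of degree less than $q$ in $d$ variables attains its maximum over a given box within a given half of that box. Its free variables are the coefficients and the corners, so it can be decided in $O(1)$ operations.

Suppose such a polynomial is within $\varepsilon/8$ of $\ell_B$ on a box. Put $X=K_B/\varepsilon\ge1$. By $O(1+\log X)$ bisections we find a point within $\varepsilon/(8K_B)$ of a maximiser of the polynomial. At this point $\ell_B$ is within $3\varepsilon/8$ of its maximum over the box, and the polynomial gives its value to within $\varepsilon/8$.

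For (a), divide $\Theta$ into at most $CX^{d/q}$ boxes of diameter at most $cX^{-1/q}$. At one point of each box, use (A1) to compute the derivatives of each $\ell_i$, $i\in B$, to within $cK_i/X$. For small $c$, the resulting Taylor polynomial of degree $q-1$ is within $\varepsilon/8$ of $\ell_B$ on the box. Apply the bisection to each box and keep the point with the largest computed value. Since $|B|\le K_B$, the cost is at most
\begin{equation}\label{eq:slow}
C|B|X^{d/q}(1+\log X)\le CK_B^2\,\varepsilon^{-(d+1)/q}.
\end{equation}

For (b), Proposition~\ref{prop:reg} gives $K_B\le2\kappa|B|$. It also places $\hat\theta_B$ in the intersection of $\Theta$ with a cube about $\tb$ of diameter at most $Cu/\sqrt{|B|}\le C|B|^{-3/8}$. The Taylor polynomial at $\tb$ is available from the cumulative sums in $O(1)$ operations, and on this box its error is at most
\[
C|B|^{1-3q/8}\le|B|^{-q/4}/8 .
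\]
If $\varepsilon\ge|B|^{-q/4}$ we use this one box, at cost $C(1+\log X)\le Cu\varepsilon^{-\gamma}$. Otherwise $K_B\le2\kappa|B|\le2\kappa\varepsilon^{-4/q}$, and \eqref{eq:slow} is at most $C\varepsilon^{-(d+9)/q}=C\varepsilon^{-\gamma}$. \hfill$\square$

\subsection{Bounds used in the maxima check}\label{app:bounds}

Put $Q_B=F_B-\ell_B(\tb)$. Then $m_{\tau,t}$ equals $Q_{(\tau,t]}$ in the known case and $Q_{(0,\tau]}+Q_{(\tau,t]}-Q_{(0,t]}$ in the unknown case. In the unknown case, evaluating $\ell_{(0,t]}$ at $\hat\theta_{(0,\tau]}$ or at $\hat\theta_{(\tau,t]}$ gives
\begin{equation}\label{eq:plug}
m_{\tau,t}\le F_{(\tau,t]}-\ell_{(\tau,t]}(\hat\theta_{(0,\tau]}),\qquad
m_{\tau,t}\le F_{(0,\tau]}-\ell_{(0,\tau]}(\hat\theta_{(\tau,t]}).
\end{equation}

\paragraph{Proposition~\ref{prop:early}.}
Evaluating $\ell_{(\tau,t]}$ at $\hat\theta_{(0,t]}$ gives $m_{\tau,t}\ge F_{(0,\tau]}-\ell_{(0,\tau]}(\hat\theta_{(0,t]})$. By Proposition~\ref{prop:reg}(a), both $\hat\theta_{(0,t]}$ and $\hat\theta_{(\tau,t]}$ are within $Cu/\sqrt T$ of $\tb$. Together with the second bound in \eqref{eq:plug}, this gives
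\[
|m_{\tau,t}-Q_{(0,\tau]}|\le CK_{(0,\tau]}u/\sqrt T\le Cu^2L_0/\sqrt T\le T^{-1/4}/2 .
\]
Apply this at times $t$ and $T$. \hfill$\square$

\paragraph{Proposition~\ref{prop:recent}.}
The interval $(\tau,t]$ is a disjoint union of at most $2\log_2L_0+2$ dyadic blocks, none of them flagged. Each has $Q_B\le C\sqrt H$ by Proposition~\ref{prop:reg}(a). The maximum of a sum is at most the sum of the maxima, so $Q_{(\tau,t]}\le C\sqrt H\log H$. In the unknown case, the first bound in \eqref{eq:plug} gives
\[
m_{\tau,t}\le Q_{(\tau,t]}+Cu^2L_0/\sqrt T\le Q_{(\tau,t]}+1 .
\]
In both cases $m_{\tau,t}<H\le h_t$ when $H_0$ is large. \hfill$\square$

\paragraph{Proposition~\ref{prop:holder}.}
Every segment that appears in $m_{\tau,t}$ or $m_{\tau',t'}$ has length at least $L/2$. So its maximisers lie in the convex set $\mathcal B=\{\theta\in\Theta:|\theta-\tb|\le Cu/\sqrt L\}$. For $\theta\in\mathcal B$ and any interval $B$ with $|B|\le2L$,
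\begin{equation}\label{eq:grad}
|\nabla\ell_B(\theta)|\le u\sqrt{|B|}+K_B|\theta-\tb|\le Cu^2\sqrt{|B|}.
\end{equation}
Hence $|\ell_B(\theta)-\ell_B(\tb)|\le Cu^3\sqrt{w/L}$ on $\mathcal B$ when $|B|\le w$. Corresponding segments in the two statistics differ by adding or removing at most two such intervals. So each term $Q$ changes by at most $Cu^3\sqrt{w/L}$, and the total change is at most $u^4\sqrt{w/L}$. \hfill$\square$

\subsection{Typical data when there is no change}\label{app:null}

We show that there is a $\beta>0$ with the following property. For each $a\ge3$, if $b$ and then $H_0$ are large enough,
\begin{equation}\label{eq:null}
P_\theta(x_{1:2T}\text{ is not typical for }\theta)\le e^{-H^a}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Put $z=H^{a+1}$. Call an event \emph{negligible} if it has probability at most $e^{CH^2-z}$. A union of $e^{CH^2}$ negligible events is negligible, and $T\le e^{H^2}$. It is enough to show that the failure of each of (T1)--(T3) is negligible.

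\paragraph{Concentration.}
This step is a standard argument for functions of independent variables; compare \citet{Wu}. Let $Y_i$ be one of the finitely many sequences in (A4) with $\theta'\in\mathcal A$. Put $Y_i^{(j)}=\E_\theta(Y_i\mid\zeta_{i-j},\ldots,\zeta_i)$, with $Y_i^{(-1)}=\E_\theta Y_i$ and $Y_i^{(\infty)}=Y_i$. Let $Z_{ij}=Y_i^{(j)}-Y_i^{(j-1)}$. For $p\ge2$ the Cauchy--Schwarz inequality gives $\E|Z_{ij}|^p\le\|Z_{ij}\|_2\|Z_{ij}\|_{2p-2}^{p-1}$. Since $|Y_i|\le CK_i$, conditions (A2) and (A4) give
\[
\|Z_{ij}\|_p\le Cp^Ce^{-j/(Cp)} .
\]
For fixed $j$, the $Z_{ij}$ with $i$ in one residue class modulo $j+1$ are independent and centred. Apply the Marcinkiewicz--Zygmund inequality to each class, and sum over the classes and over $j$. We obtain, for all $j\le\infty$,
\begin{equation}\label{eq:mom}
\Big\|\sum_{i\in B}(Y_i^{(j)}-\E_\theta Y_i)\Big\|_p\le Cp^C\sqrt{|B|}.
\end{equation}
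By Markov's inequality with a suitable $p$, there is a $\beta>0$ such that, for all $y>0$,
\begin{equation}\label{eq:tail}
P_\theta\Big(\Big|\sum_{i\in B}(Y_i^{(j)}-\E_\theta Y_i)\Big|>y\sqrt{|B|}\Big)\le C\exp(-y^{8\beta}).
\end{equation}

From now on fix $j=\lceil z^2\rceil$. By (A4) and Chebyshev's inequality, outside a negligible event,
\begin{equation}\label{eq:close}
\sum_{i\le2T}|Y_i-Y_i^{(j)}|\le1/d\qquad\text{for each of the sequences.}
\end{equation}

\paragraph{Condition (T1).}
By (A3), the inequalities \eqref{eq:reg} hold at $\theta$ with $y=C$ if each sum is replaced by its mean. The constant accounts for the terms with $i<i_0$. So, for large $y$, an interval $B$ is $y$-regular at $\theta$ unless one of the centred sums exceeds $cy\sqrt{|B|}$ in absolute value. Take $y=v=H^b$. For large $b$, \eqref{eq:tail} shows that the failure of (T1) is negligible.

\paragraph{Condition (T2).}
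Under \eqref{eq:close}, a block $B$ that is not $\frac12H^{1/4}$-regular has a centred sum of the $Y_i^{(j)}$ that exceeds $cH^{1/4}\sqrt{|B|}$ in absolute value. By \eqref{eq:tail}, this event has probability at most $\pi=e^{-H^\beta}$. The blocks of one length split into $j+1$ classes, and within a class these events are independent. The number $V$ that occur in one class has $\E e^V\le e^{4T\pi}$, so $V\le4T\pi+z$ outside a negligible event. The total over all classes and lengths is at most $(j+1)(2+\log_2T)(4T\pi+z)$. For large $b$ this is at most $v(1+T\pi)$.

\paragraph{Condition (T3).}
The idea is that each visit close to a level gives the walk a fixed chance of passing that level.

Let $\tilde G_\tau$ be $G_\tau$ with each score replaced by its approximation $Y_i^{(j)}$. We may assume (T1) and \eqref{eq:close}, so that $|G_\tau|\le v\sqrt{2T}$ and $|G_\tau-\tilde G_\tau|\le1$. For large $b$ we may also assume, by \eqref{eq:tail}, that every increment of $\tilde G$ up to time $2T$ has norm at most $v/j$, and that $j\le v$.

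Suppose (T3) fails for some $I$, $e$ and $r$. Then $r^2\le2T$, and a greedy choice gives more than $v$ points of the set with successive gaps greater than $r^2$. Round $r$ up to an integer, so that the gaps exceed $r^2/4$. Let $e'$ be the point nearest to $e$ in a fixed net of the unit sphere with mesh $1/(v\sqrt{2T})$. Put $X_\tau=e'\cdot\tilde G_\tau$, so that $|X_\tau-e\cdot G_\tau|\le2$, and put $y=\lceil\max_{s\in I}e\cdot G_s\rceil+2$. Then
\begin{equation}\label{eq:linger}
X_\tau\le y\ \text{ throughout }I,\qquad X_\tau\ge y-2r\ \text{ at each chosen point.}
\end{equation}
There are at most $e^{CH^2}$ possibilities for $e'$, $y$, $r$ and the left end of $I$, so we may fix these.

Consider a sum $S$ of $n=\lceil Ar^2\rceil$ consecutive increments of $X$, where $A\ge1$ is a constant. It has mean zero, and $\E S^4\le Cn^2$ by \eqref{eq:mom}. The corresponding sum of scores has variance at least $\lambda(n-i_0)$ by (A3), and differs from $S$ by at most $Cne^{-j/C}\le1$ in $L^2$. So $\E S^2\ge\lambda n/2$. H\"older's inequality now gives $\E S^+=\frac12\E|S|\ge c\sqrt n$, and the Paley--Zygmund inequality gives $P_\theta(S>c\sqrt n)\ge c$. Here $c$ does not depend on $A$. Choose $A$ so that $c\sqrt n\ge3r$.

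Let $s_1$ be the first time, from the left end of $I$ onwards, at which $X\ge y-2r$. Let $s_{l+1}$ be the first such time from $s_l+j+n$ onwards. These are stopping times for the $\zeta$'s. On $\{s_l<\infty\}$, the event
\[
E_l=\{X_{s_l+j+n}-X_{s_l+j}>3r\}
\]
involves only $\zeta_{s_l+1},\ldots,\zeta_{s_l+j+n}$. So it has conditional probability at least $c$ given the past at time $s_l$, and it is decided by time $s_{l+1}$.

The intervals $[s_l,s_l+j+n)$ cover the chosen points, and each contains at most $1+4(j+n)/r^2\le C$ of them. So at least $v/C$ of the times $s_l$ lie in $I$. If $s_{l+1}\in I$ and $E_l$ occurs, then $X_{s_l+j+n}>y-2r-v+3r\ge y$, contradicting \eqref{eq:linger}. Hence at least the first $v/C-1$ of the events $E_l$ all fail. This has probability at most $(1-c)^{v/C-1}$, which is negligible for large $b$. This proves \eqref{eq:null}. \hfill$\square$

\subsection{Typical data when there are changes}\label{app:alt}

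We prove Proposition~\ref{prop:typ}. A change of measure on the event that a likelihood ratio is small is the classical route to lower bounds on detection delay \citep[e.g.][]{Lai}. Here we use it to bound running time.

Let $P\in\mathcal P_k$. By (A2) there is a constant $a_0\ge4$ such that $P(\max_{i\le2T}K_i>H^{a_0})\le e^{-H^3}$. Choose $b$ so that \eqref{eq:null} holds with $a=a_0+1$. In the known case let $\mathcal N=\{\theta_0\}$. In the unknown case let $\mathcal N$ be a net of $\Theta$ with mesh $1/T$ and at most $CT^d$ points.

Fix $t\le2T$. Let $U_t$ be the event that $\sigma=t$, that $\max_{i\le t}K_i\le H^{a_0}$, and that $x_{1:t}$ is typical for no $\theta\in\mathcal N$. This event is determined by $x_{1:t}$. Split $(0,t-1]$ at the true changes, into at most $k+1$ segments. The log-density of $x_{1:t-1}$ under $P$ is at most the sum of $F_B$ over these segments. On $U_t$, every $m_{\tau,s}$ with $s<t$ is below $2H^4$. So by \eqref{eq:tele} this log-density is at most $F^0_{t-1}+2(k+1)H^4$.

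On $U_t$ we also have $F^0_{t-1}\le\max_{\theta\in\mathcal N}\ell_{(0,t-1]}(\theta)+2H^{a_0}$, and $\ell_t$ varies by at most $CH^{a_0}$ over $\Theta$. Therefore, on $U_t$, the density of $x_{1:t}$ under $P$ is at most
\[
e^{CH^{a_0}}\sum_{\theta\in\mathcal N}\exp\{\ell_{(0,t]}(\theta)\}.
\]
Prefixes of typical data are typical, so \eqref{eq:null} gives $P_\theta(U_t)\le e^{-H^{a_0+1}}$ for each $\theta\in\mathcal N$. Hence
\[
\sum_{t\le2T}P(U_t)\le CT^{d+1}\exp(CH^{a_0}-H^{a_0+1})\le e^{-H^3}. \tag*{$\square$}
\]

\subsection{The number of near-maximisers}\label{app:few}

We prove Proposition~\ref{prop:few}. Let $x_{1:t}$ be typical for $\theta^*$, with $\theta^*=\theta_0$ in the known case, and put $G_\tau=\nabla\ell_{(0,\tau]}(\theta^*)$. By (T1) every interval is $u$-regular at $\theta^*$. So we may use the set $\mathcal B$ and the bound \eqref{eq:grad} with $\theta^*$ in place of $\tb$.

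\medskip\noindent\emph{Claim. Let $1\le w\le L^{3/4}$, and let $I\subset S_L(t)$ be an interval of length $W\le\sqrt{wL}$. Then $A_w\cap I$ can be covered by $Cu^{13}$ intervals of length $w$.}\medskip

For $\tau\in I$ let $\psi_\tau=\hat\theta_{(\tau,t]}$. Let $\phi_\tau$ be $\theta_0$ in the known case and $\hat\theta_{(0,\tau]}$ in the unknown case. All these points lie in $\mathcal B$. For $\tau,\tau'\in I$ put $\Delta=\ell_{(0,\tau']}-\ell_{(0,\tau]}$. This is $\pm\ell_B$ for an interval with $|B|\le W$.

First, the estimates are nearly constant over $I$. By Proposition~\ref{prop:reg}(b), the Hessian of $\ell_{(\tau,t]}$ is at most $-\lambda L/4$ times the identity on $\mathcal B$. Since $\ell_{(\tau,t]}=\ell_{(\tau',t]}+\Delta$, the optimality of $\psi_\tau$ and $\psi_{\tau'}$ and the bound \eqref{eq:grad} give
\[
\tfrac18\lambda L|\psi_\tau-\psi_{\tau'}|^2\le\ell_{(\tau,t]}(\psi_\tau)-\ell_{(\tau,t]}(\psi_{\tau'})\le\Delta(\psi_\tau)-\Delta(\psi_{\tau'})\le Cu^2\sqrt W\,|\psi_\tau-\psi_{\tau'}| .
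\]
This uses only that $\mathcal B$ is convex, so it is valid for maximisers on the boundary of $\Theta$. The same argument applies to $\phi$, and so
\begin{equation}\label{eq:stable}
|\psi_\tau-\psi_{\tau'}|+|\phi_\tau-\phi_{\tau'}|\le Cu^2\sqrt W/L .
\end{equation}

Second, the statistic is nearly linear in $G$. We may assume that $A_w\cap I$ contains a point $s$. Put $\alpha=\phi_s-\psi_s$. Using the estimates for $\tau$ as trial values for $\tau'$, and then expanding $\Delta$ about $\theta^*$, gives
\[
m_{\tau',t}-m_{\tau,t}\ge\Delta(\phi_\tau)-\Delta(\psi_\tau)\ge(\phi_\tau-\psi_\tau)\cdot(G_{\tau'}-G_\tau)-Cu^3W/L .
\]
By \eqref{eq:stable} and $|G_{\tau'}-G_\tau|\le u\sqrt W$, replacing $\phi_\tau-\psi_\tau$ by $\alpha$ adds an error of the same order. Now let $\tau\in A_w\cap I$. Since $W/L\le\sqrt{w/L}$,
\begin{equation}\label{eq:lin}
\alpha\cdot(G_{\tau'}-G_\tau)\le Cu^4\sqrt{w/L}\qquad\text{for all }\tau'\in I .
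\end{equation}

Third, $\alpha$ is not too small. We have $M_L(t)\ge2$ and $6u^4\sqrt{w/L}\le6u^4L^{-1/8}\le1$, so $m_{s,t}\ge1$. Let $B$ be $(s,t]$ if $D(s,t)=t-s$, and $(0,s]$ otherwise, so that $|B|\le2L$. By the definition of $m_{s,t}$ in the known case, and by \eqref{eq:plug} in the unknown case,
\[
1\le m_{s,t}\le|\ell_B(\phi_s)-\ell_B(\psi_s)|\le Cu^2\sqrt L\,|\alpha| .
\]

Divide \eqref{eq:lin} by $|\alpha|$. This shows that $A_w\cap I$ lies in the set in (T3), with $e=\alpha/|\alpha|$ and $r=Cu^6\sqrt w$. That set is covered by at most $v$ intervals of length $Cu^{12}w$, which proves the claim.

We now cover $A_w$. If $w\ge L^{3/4}$, then $CL^{1/4}$ intervals of length $w$ cover all of $S_L(t)$. If $L^{1/2}\le w\le L^{3/4}$, divide $S_L(t)$ into $CL^{1/4}$ intervals of length at most $L^{3/4}$ and apply the claim to each. This gives $Cu^{13}L^{1/4}$ intervals. If $w<L^{1/2}$, then $A_w\subset A_{\sqrt L}$, and we have just covered the latter by $Cu^{13}L^{1/4}$ intervals of length $\sqrt L$. Intersect these with $S_L(t)$ and apply the claim again. This gives $Cu^{26}L^{1/4}\le u^{27}L^{1/4}$ intervals.

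An interval of length $w$ meets at most two dyadic blocks of length $w$. So, by \eqref{eq:Aw}, each stage of Algorithm~\ref{alg:short} computes at most $4u^{27}L^{1/4}$ estimates. Each costs at most $CuL^{\gamma/2}$ by Proposition~\ref{prop:fit}(b). There are $1+\log_2L\le CH^2$ stages, so the total cost is at most $u^{29}L^{1/4+1/24}$. \hfill$\square$

\subsection{Exactness and expected cost}\label{app:cost}

If $\xi$ has a density bounded by $1/\eta$, then for fixed data and any interval $J$ of length $|J|\le1$,
\begin{equation}\label{eq:int}
P(\xi\in J)\le|J|/\eta,\qquad \E\big(g_{\tau,t}^{-\gamma}1\{\xi\in J\}\big)\le C|J|^{1-\gamma}/\eta,\qquad \E g_{\tau,t}^{-2\gamma}\le C/\eta .
\end{equation}

\paragraph{Proposition~\ref{prop:epoch}.}
We start with a crude bound. On any data an epoch makes at most $CT^C$ comparisons and other fits, and the other fits need accuracy no finer than $c/T$. Also $u\le T$ in a long epoch. So Proposition~\ref{prop:fit} gives
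\[
W_T\le CT^CK_{(0,2T]}^2\sum_{\tau<t\le2T}g_{\tau,t}^{-\gamma}.
\]
By (A2) and \eqref{eq:int}, $\E W_T^2\le CT^C/\eta$. If the epoch is not long, then $T\le e^{H_0^2}$ or $T\le CH^C$, and the proposition follows.

Now let the epoch be long, so that $1/\eta\le H$. Let $\mathcal G$ be the event that $x_{1:\sigma}$ is typical and $\xi\le H^4$. By Proposition~\ref{prop:typ}, its complement has probability at most $3e^{-H^3}$. Since $\E W_T^2\le e^{CH^2}$, the Cauchy--Schwarz inequality shows that the complement contributes at most 1 to $\E W_T$.

Consider $\mathcal G\cap\{N>T\}$. Here $h_t\le2H^4$ for all $t\le2T$, so $N\wedge2T\le\sigma$. Thus all the data that the algorithm sees in this epoch are typical for one value $\theta^*$, which we choose as a function of $x_{1:\sigma}$. In the known case $\tb=\theta^*$. In the unknown case, \eqref{eq:centre} and Proposition~\ref{prop:reg}(a) give $|\tb-\theta^*|\le Cv/\sqrt T$. Proposition~\ref{prop:reg}(c) now has two consequences. Every interval in $(0,\sigma]$ is $Cv^2$-regular at $\tb$, and $Cv^2\le u/7$, so certification never fails. Also, since $Cv\sqrt{L_0/T}\le1$, every flagged block is one of the blocks counted in (T2).

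Fix the data. The event $\{N>T\}$ then says that $\xi$ exceeds a fixed number. By the lack of memory of the exponential distribution, the conditional density of $\xi$ given this event is at most $1/\eta\le u$. We bound each part of the cost on $\mathcal G$, and take its conditional expectation using \eqref{eq:int}.

\emph{Recent locations.} By Proposition~\ref{prop:fit}, \textsc{Compare} for a recent or early location costs at most $C(uL_0)^2g_{\tau,t}^{-\gamma}\le L_0^3g_{\tau,t}^{-\gamma}$. Each block counted in (T2) accounts for at most $L_0^2$ comparisons, at pairs $(\tau,t)$ determined by the data. The expected cost is at most
\[
CuL_0^5\,v(1+Te^{-H^\beta})\le H^C+TH^{-5}.
\]

\emph{Early locations.} The initial estimates cost at most $L_0^4T^{\gamma/4}$. If $\tau$ is active, then $m_{\tau,T}<h_T\le m_{\tau,T}+3T^{-1/4}$. This confines $\xi$ to an interval of length $3T^{-1/4}$ determined by the data. Since $T\ge L_0^{20}$, the expected cost is at most
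\[
L_0^4T^{1/48}+CuL_0^4T^{1-11/48}\le T/u .
\]

\emph{Scale $L$.} There are at most $CTL^{-1/3}$ check times, and by Proposition~\ref{prop:few} each costs at most $u^{29}L^{7/24}$. Suppose the scale is active at time $t$, following the check time $t_0$. The test did not stop at $t_0$, and $h_{t_0}>2$, so
\[
M_L(t_0)<h_{t_0}\le M_L(t_0)+3\delta_L .
\]
This confines $\xi$ to an interval of length $3\delta_L$ determined by the data. The work at time $t$ is one run of \textsc{Shortlist}, and comparisons for a subset of $A_1$. The set $A_1$ is determined by the data and has at most $2u^{27}L^{1/4}$ elements, and each comparison costs at most $Cug_{\tau,t}^{-\gamma}$. So the expected cost of the scale is at most
\[
CT\big(u^{29}L^{7/24-1/3}+u^{30}L^{7/24}\delta_L+u^{29}L^{1/4}\delta_L^{11/12}\big)\le CTu^{34}L^{-1/24}.
\]
The sum of this over powers of two $L\ge u^{1000}$ is at most $T/u$.

Finding the next centre costs at most $Cu$. Since $u\ge H^6$, the conditional expectation of $W_T1_{\mathcal G}$ is at most $TH^{-4}+H^C$. Multiply by the probability that $N>T$ given the data, and average over the data. \hfill$\square$

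\paragraph{Theorem~\ref{thm:main}.}
If there are no ties, \textsc{Compare} ends and is correct. So the algorithm never stops before $N$, and direct mode is exact. Suppose $N=t$ and the algorithm is not in direct mode at time $t$, so that the data are certified up to $t$. Take $\tau$ with $m_{\tau,t}>h_t$. If $\tau$ is recent, it is compared by Proposition~\ref{prop:recent}. If $\tau$ is early in the unknown case, it is active by Proposition~\ref{prop:early}. Otherwise $L\le D(\tau,t)<2L$ for some scale $L$. This scale is active by \eqref{eq:sleep}, and \textsc{Shortlist} returns a location that attains $M_L(t)>h_t$. In each case the algorithm stops at $t$, which proves (i).

For (ii), time 1 has expected cost at most $C/\eta$. Add the bookkeeping cost to Proposition~\ref{prop:epoch}, and sum over the epochs with $T<n$. There are at most $CH_n^2$ of these, and
\[
\sum_{T<n}T\,1\{N>T\}\le2(N\wedge n). \tag*{$\square$}
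\]

\paragraph{Corollary~\ref{cor:main}.}
For (i), take $H_t=\max\{h,\sqrt{\log t}\}$. The first statement of (ii) is immediate from Theorem~\ref{thm:main}. For the second, $H_T^{-4}\le(\log T)^{-2}$ for $T\ge2$, so Proposition~\ref{prop:epoch} gives $\sum_T\E W_T/T<\infty$, where the sum is over powers of two. By Fubini's theorem, $\sum_T\E(W_T\mid\xi)/T<\infty$ for almost every $\xi$. For such $\xi$ we have $\E(W_T\mid\xi)=o(T)$. \hfill$\square$

\subsection{Verifying the examples}\label{app:ex}

We prove Proposition~\ref{prop:ex}.

\emph{Case (i).} Take $K_i=K(x_i)$ and $\zeta_i=x_i$. Then (A1), (A2) and (A4) are immediate.

\emph{Case (ii).} Write $\nu$ for the mean. The residual is $r_i(\theta)=\sum_{j<i}\pi_j(\theta)(x_{i-j}-\nu)$, and $\ell_i$ is quadratic in it. By invertibility and compactness, the $\pi_j$ and their derivatives up to order $q$ are bounded by $C\varrho^j$ for some $\varrho<1$. Choose $\varrho_1\in(\varrho,1)$ and take
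\[
K_i=C\Big(1+\sum_{j<i}\varrho_1^j|x_{i-j}|\Big)^2 .
\]
Both $K_i$ and the derivatives of $r_i$ obey recursions of fixed order. Starting the residual recursion $J$ steps before time $i$ changes the derivatives of $\ell_i$ by at most $C(\varrho/\varrho_1)^JK_i$. This gives (A1).

Under a law in $\mathcal P_k$ the data are Gaussian. In a segment with parameter $\theta$, causality makes $x_i-\nu$ a linear combination of the $r_l(\theta)$, $l\le i$, with geometrically decaying coefficients. Each $r_l(\theta)$ is either an innovation from that segment, or a summable combination of centred data from earlier segments. By induction over the segments $\|x_i\|_2\le C$, and (A2) follows. Under $P_\theta$, let the $\zeta_l$ be the innovations. Setting those before time $i-j$ to zero changes $Y_i$ by at most $Ce^{-j/C}$ in $L^2$. Conditional expectation is the best $L^2$ approximation, so (A4) holds.

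\emph{Case (iii).} Let $y_i$ be the logarithm of the prediction filter, taken modulo constants, with norm the difference between its largest and smallest entries. Then $y_{i+1}=\Psi(\theta,y_i,x_i)$ for a smooth map $\Psi$ with values in a compact set, and $\ell_i$ is a smooth function of $(\theta,y_i)$ for each $x_i$. Multiplication by a positive matrix is a strict contraction in this norm \citep{Birkhoff}, so $\|\partial_y\Psi\|\le\varrho<1$ uniformly.

Each $\theta$-derivative of $y_i$ obeys a linear recursion with coefficient $\partial_y\Psi$, whose forcing term is a smooth function of $y_i$ and the derivatives of lower order. By induction on the order, these derivatives are bounded, and restarting the filter $J$ steps before time $i$ changes them by at most $Ce^{-J/C}$. So (A1) and (A2) hold with $K_i$ constant. The transition probabilities are positive, so the hidden chain can be generated from independent $\zeta_l$ in such a way that it regenerates with a fixed probability at each step. Outside an event of probability $Ce^{-j/C}$, the last $\lfloor j/2\rfloor$ observations are then determined by $\zeta_{i-j},\ldots,\zeta_i$. This gives (A4).

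\emph{Condition (A3).} In each case we may differentiate the conditional density twice under the integral sign. In case (i) this holds because, by Scheff\'e's lemma and the moment bound, $\theta\mapsto K^2f(\cdot\mid\theta)$ is continuous in $L^1$. Hence the scores are martingale differences and the information identity holds.

Put $\mathrm{KL}_i(\theta,\theta')=\E_\theta\{\ell_i(\theta)-\ell_i(\theta')\}$. This function and its Hessian in $\theta'$ are continuous. They do not depend on $i$ in case (i), and by the geometric bounds above they converge uniformly in cases (ii) and (iii). On the diagonal, $\mathrm{KL}_i$ and its gradient in $\theta'$ vanish, and the limiting Hessian is the Fisher information rate. The third derivatives in $\theta'$ are bounded by $\kappa$. So for large $i$ the information is bounded below, and $\mathrm{KL}_i\ge c|\theta-\theta'|^2$ in a fixed neighbourhood of the diagonal. Outside that neighbourhood, the limit of $\mathrm{KL}_i$ is bounded away from zero by compactness. This gives (A3). \hfill$\square$

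\end{document}
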